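# Beyond Scale Invariance: A Sharp Hölder Threshold for Identifying Image Sets from Bandlimited Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale-equivariant imaging rests on the fact that a scale-invariant set of images is determined, at any finite resolution, by its low-pass measurements. We determine how far this fact extends, for Schwartz images observed without noise through a known bandlimited filter. To identify all invariant sets, a single transformation must carry the passband over the whole target band. In contrast, sets with an exact, locally Hölder reconstruction map are identified on the entire orbit of the passband, for every filter and every connected affine group. Area-preserving maps can then replace scalings, and band-pass filters can replace low-pass ones. Our main result is that Hölder continuity is the exact threshold for this guarantee. In both cases, for every weaker modulus of continuity, we construct a filter and two different invariant sets of colour images that have the same measurements and are both recoverable with that modulus. Finally, when $|\hat h|^{1/\beta}$ is Lipschitz for the filter $h$, the worst-case equivariance residual of a measurement-consistent $L$-Lipschitz network bounds its error on compact parts of the orbit, up to a factor $O(L^{1/\beta})$. This exponent is optimal.

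## I. Introduction

Many imaging systems transmit only a bounded set of spatial frequencies. Leaving noise aside, their forward process is
$$y=h*z,$$
where $z$ is the latent image and $h$ is a known bandlimited filter. Restoring the missing frequencies requires an image model. Without ground truth, this model has to be learned from the measurements.

Equivariant imaging [2] does so by using a symmetry of the images. Scanvic, Davies, Abry and Tachella [1] showed that roto-translations cannot identify a set of images beyond the bandwidth of $h$, whereas scalings identify it at every finite resolution if $\hat h(0)\neq0$. They conclude that scaling is the appropriate symmetry for bandlimited problems.

Their proof enlarges an image until all the frequencies of interest fit in the passband. This is impossible for a band-pass filter, and for transformations that preserve area. In both cases every nonzero frequency is visible in some transformed image, but no measurement shows the whole target band. The learner must then join partial views without being told which of them belong to the same image.

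The method of [1] also assumes that images can be recovered once the model is known, although its identification theorem does not use this. We show that the stability of that recovery decides whether partial views can be joined. Our contributions, all for noiseless measurements, are as follows:

1. We characterize the groups and filters that identify all invariant sets (Theorem 1). For sets with exact, locally Hölder recovery, we show that every connected affine group gives identification on the orbit of the passband, and no further (Theorem 2).
2. We show that no weaker modulus of continuity gives this guarantee for all filters, either for similarities with an annular passband or for area-preserving maps with a disc (Theorem 3).
3. We bound the error of a Lipschitz network by its worst-case equivariant imaging residuals. For measurement-consistent networks, we show that the exponent of the Lipschitz constant is optimal (Theorems 4 and 5).

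## II. Related work

*a) Model identification.* In finite dimension, it is necessary that the transformed operators jointly have full rank [2]. The sufficient conditions of [3], [4] apply to low-dimensional models and almost every operator, so they do not cover a given convolution. The theorem of [1] covers every filter with $\hat h(0)\ne0$, but only for scalings. Theorem 2 shows that the Fourier analogue of the rank condition is sufficient for every filter when the group is connected and recovery is Hölder. Affine and projective symmetries have been used in practice in [5].

*b) Guarantees for self-supervised losses.* Equivariant splitting [6] withholds part of each measurement and, under a rank condition, learns the conditional mean given the rest. An error bound in terms of that loss appears in [7]. Both [6] and the survey [8] note that the equivariant imaging loss lacks a comparable guarantee. Section IV concerns this loss, with no measurements withheld.

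*c) Stable recovery.* Stable recovery on a known model is studied in [9], and for super-resolution in [10]. Here stability is a hypothesis, and the model is unknown.

*d) Techniques.* Theorem 2 adapts the classical fact that a path with Hölder exponent above one is constant. Theorem 3 uses infinite convolutions of exponential densities and their inversion by differential operators, due to Hirschman and Widder [11]. Theorem 5 uses McShane's extension formula and a faint watermark, similar to the hidden signals observed in cycle-consistent networks [12].

## III. Learning from partial views of the spectrum

As in [1], images belong to the Schwartz space $\mathcal S$ of functions $\mathbb R^2\to\mathbb C^d$, and $\hat z(\xi)=\int z(u)e^{-i2\pi\xi^\top u}\,du$. The measurement filter $h\ne0$ and the target filter $\varphi$ are scalar bandlimited Schwartz functions, unless stated otherwise. For $\mathcal Z\subseteq\mathcal S$, we observe $\mathcal Y=h*\mathcal Z$ and seek $\mathcal X=\varphi*\mathcal Z$. We write
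$$\Omega=\{\hat h\ne0\},\qquad K=\overline\Omega .$$
The $L^2$ norm is $\|\cdot\|$, and $\|z\|_B=(\int_B|\hat z|^2)^{1/2}$.

Let $G$ be a closed group of invertible affine maps $g(u)=M_gu+v_g$, acting by $T_gz=z\circ g^{-1}$. Then
$$\widehat{T_gz}(\xi)=|\det M_g|\,e^{-i2\pi\xi^\top v_g}\,\hat z(M_g^\top\xi).\tag{1}$$
Thus $h*T_gz$ reveals exactly the restriction of $\hat z$ to $M_g^\top K$. The *orbit of the passband* is
$$K_G=\overline{\textstyle\bigcup_{g\in G}M_g^\top K}.$$

**Definition 1 (Identifiable set).** A $G$-invariant set $\mathcal Z$ is *identifiable* if every $G$-invariant $\mathcal Z'\subseteq\mathcal S$ with $h*\mathcal Z'=h*\mathcal Z$ satisfies $\varphi*\mathcal Z'=\varphi*\mathcal Z$.

With no assumption on the set, the mechanism of [1] is the only one available.

**Theorem 1.** *All $G$-invariant sets are identifiable if and only if $\operatorname{supp}\hat\varphi\subseteq M_g^\top K$ for some $g\in G$.*

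From now on we assume that **$\hat\varphi$ has no zero on $K$**, so that the target band extends the passband. We focus on two settings.

- **Setting A (band-pass filter).** $G$ is generated by scalings, rotations and translations, and $\Omega=\{1<|\xi|<R\}$ for some $R>1$.
- **Setting B (no scaling).** $G$ consists of the affine maps with $\det M_g=1$, and $\Omega=\{|\xi|<1\}$.

In both, $K_G=\mathbb R^2$. In both, the criterion of Theorem 1 fails, because the group preserves the ratio of the radii or the area of the passband.

**Definition 2 (Stable set).** A *modulus* is a nondecreasing function $\omega$ on $[0,\infty)$, positive on $(0,\infty)$, with $\omega(0)=\omega(0+)=0$. Its exponent is
$$\theta(\omega)=\limsup_{\delta\to0}\frac{\log\omega(\delta)}{\log\delta}.$$
A set $\mathcal Z$ is *$\omega$-stable* if each $y\in\mathcal Y$ has an $L^2$ neighbourhood and a constant $C$ such that
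$$\|\varphi*(z-z')\|\le C\,\omega\big(\|h*(z-z')\|\big)\tag{2}$$
for all $z,z'\in\mathcal Z$ whose measurements lie in that neighbourhood.

Every Hölder modulus has positive exponent. In particular, the next theorem applies whenever some locally Lipschitz network reconstructs $\mathcal X$ exactly.

**Theorem 2.** *Let $G$ be connected. Let $\mathcal Z$ be nonempty, $G$-invariant and $\omega$-stable, with $\theta(\omega)>0$.*

1. *Let $\mathcal Z'\subseteq\mathcal S$ be $G$-invariant with $h*\mathcal Z'\subseteq h*\mathcal Z$. If $z\in\mathcal Z$ and $z'\in\mathcal Z'$ satisfy $h*z=h*z'$, then $\hat z=\hat z'$ on $K_G$.*
2. *$\mathcal Z$ is identifiable if and only if $\operatorname{supp}\hat\varphi\subseteq K_G$.*

No stability is required of $\mathcal Z'$, and neither set needs to be low-dimensional. For Hölder-stable sets, Settings A and B therefore give identification at every resolution. Neither scaling nor the condition $\hat h(0)\neq0$ is indispensable.

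The idea is to move the passband by a small amount $t$. Two smooth spectra that agree on the old band differ by $O(t^k)$ on the new one, for every $k$. A Hölder reconstruction turns this into a change of $o(t)$, and such changes add up to zero along any path in the group. Our main result shows that this argument uses the weakest possible assumption on $\omega$.

**Theorem 3.** *Consider Setting A or B with $d=3$, and let $\omega$ be any modulus with $\theta(\omega)=0$. There are a real radial Schwartz filter $h$ with $\{\hat h\neq0\}=\Omega$ and $G$-invariant sets $\mathcal Z_+,\mathcal Z_-\subseteq\mathcal S$ of real images such that, for every $\varphi$ with $\hat\varphi\ne0$ on $K$:*

- *both sets are $\omega$-stable, even with $\|z-z'\|$ on the left of (2);*
- *$h*\mathcal Z_+=h*\mathcal Z_-$;*
- *$\varphi*\mathcal Z_+$ is not contained in the $L^2$ closure of $\varphi*\mathcal Z_-$.*

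*For every other Schwartz filter with the same $\Omega$, the last two properties still hold, and $h*z\mapsto z$ is well defined and continuous on each set.*

Thus, in both settings, **$\omega$-stability guarantees identification for every filter if and only if $\theta(\omega)>0$**. The filter in Theorem 3 depends on $\omega$. For a fixed Schwartz filter we show only that continuity is insufficient, while for the fixed ideal filter $\hat h=1_\Omega$ the threshold is exact (Appendix B).

The construction writes a function $c$ twice into the spectrum. In $\mathcal Z_+$ the two copies have the same sign, and in $\mathcal Z_-$ they have opposite signs. Every measurement shows one copy to the right of some point $\tau_g$ and the other copy to its left. This determines the image if the sign rule is known, but says nothing about the rule. In Setting B the copies lie along conjugate hyperbolas. The underlying fact is that a centred ellipse of area $\pi$ crosses exactly one of the curves $\xi_1^2-\xi_2^2=\pm1$, unless it is tangent to both.

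## IV. Guarantees for the equivariant loss

Without noise, a reconstruction $f$ has zero equivariant imaging loss on all of $\mathcal Y$ and $G$ when
$$h*f(y)=y,\qquad f\big(h*T_gf(y)\big)=T_gf(y)\qquad(y\in\mathcal Y,\ g\in G).\tag{3}$$

**Corollary.** *Let $G$ be connected and $\mathcal Z$ be $G$-invariant. If $f$ takes values in $\mathcal S$, is locally Hölder for the $L^2$ norms and satisfies (3), then $f(h*z)$ and $z$ have the same spectrum on $K_G$ for every $z\in\mathcal Z$.*

Indeed, $\{T_gf(y):g\in G,\ y\in\mathcal Y\}$ is invariant and Hölder-stable, and its measurements include $\mathcal Y$. Theorem 2(1) applies with the true set in the role of $\mathcal Z'$. Conversely, in Theorem 3 the recovery map of $\mathcal Z_-$ satisfies (3) on the measurements of $\mathcal Z_+$, yet reconstructs wrong images.

We next allow nonzero residuals. Given a neighbourhood $V$ of the identity in $G$ and a centred disc $B'$ of frequencies, let
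$$\varepsilon_{\rm MC}=\sup_{y\in\mathcal Y}\|h*f(y)-y\|,\qquad
\varepsilon_{\rm EQ}=\sup_{y\in\mathcal Y,\,g\in V}\|f(h*T_gf(y))-T_gf(y)\|_{B'}.$$
Neither involves ground truth. In Theorems 4 and 5, $h$ need not be a Schwartz function.

**Theorem 4.** *Let $G$ be connected. Let $\hat h$ be continuous and compactly supported, with $|\hat h|^{1/\beta}$ Lipschitz for some $\beta\ge1$. Let $B$ be a compact subset of $\bigcup_gM_g^\top\Omega$. There are a disc $B'$ and a constant $C$, depending only on $G,h,\beta,B,V$, such that*
$$\sup_{z\in\mathcal Z}\|f(h*z)-z\|_B\le C\,L^{1/\beta}\,(\varepsilon_{\rm EQ}+L\,\varepsilon_{\rm MC})$$
*for every $G$-invariant $\mathcal Z\subseteq\mathcal S$, every $L\ge1$ and every $L$-Lipschitz $f:L^2\to L^2$.*

Every bandlimited Schwartz filter qualifies with $\beta=1$. The incoherent transfer function of a circular aperture qualifies with $\beta=3/2$. The theorem does not assume that $\mathcal Z$ is recoverable.

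**Theorem 5.** *Let $G$ be the group of scalings, with $V$ the scalings by factors in $[R^{-1/2},R^{1/2}]$. Let $\beta\ge1$, $B=\{R\le|\xi|\le2R\}$ and*
$$\hat h(\xi)=\max\{0,(|\xi|^2-1)(R^2-|\xi|^2)\}^\beta .$$
*Already for $\mathcal Z=\{0\}$, for all large $L$ there is an $L$-Lipschitz $f$ with error at least $1$ on $B$, with $\varepsilon_{\rm MC}=0$, and with $\varepsilon_{\rm EQ}\le CL^{-1/\beta}$ for every $B'$. The constant $C$ depends only on $R$ and $\beta$.*

The exponent in Theorem 4 is therefore optimal. The network of Theorem 5 invents an image and adds a faint watermark just outside the passband. Rescaling moves the watermark into the passband, where it tells the network how to rescale its invention.

## V. Conclusion

The identification theorem of [1] extends to all connected affine groups and all bandlimited filters, on the orbit of the passband, when exact recovery is locally Hölder. No weaker modulus gives this extension. What distinguishes scaling with a low-pass filter is that one view contains the whole target band, so that no stability is needed.

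Our results concern noiseless measurements, exact invariance and worst-case residuals. The sets of Theorem 3 are infinite-dimensional. Appendix B gives finite-dimensional counterexamples in which recovery fails only on a hypersurface, but we do not know whether there are any with everywhere continuous recovery.

## Appendix

### A. Proofs

#### Proof of Theorem 1

Suppose that $\operatorname{supp}\hat\varphi\subseteq M_g^\top K$, and let $\mathcal Z,\mathcal Z'$ be invariant sets with the same measurements. For $z\in\mathcal Z$, invariance gives $z'\in\mathcal Z'$ with $h*T_gz=h*T_gz'$. By (1), $\varphi*z=\varphi*z'$. The reverse inclusion is symmetric. This is the argument of [1].

Suppose now that there is no such $g$. Then each open set $M_g^\top\{\hat\varphi\neq0\}$ contains a ball disjoint from $K$. Consider the invariant set
$$\mathcal Z=\{z\in\mathcal S:\ \varphi*T_gz\ne0\text{ for all }g\in G\}.$$
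We have $0\notin\varphi*\mathcal Z$, so it suffices to show that $h*\mathcal Z=h*\mathcal S$.

Choose $w\in\mathcal S$ such that $\hat w$ vanishes exactly on $K$, and let $z\in\mathcal S$. For each rational ball disjoint from $K$, at most one $\lambda\in\mathbb R$ makes $\hat z+\lambda\hat w$ vanish identically on that ball. For $\lambda$ outside this countable set, $z+\lambda w$ belongs to $\mathcal Z$ and has the same measurement as $z$. ∎

#### Proof of Theorem 2

**Part 1.** The set $E=\{g\in G:h*T_gz=h*T_gz'\}$ is closed and contains the identity. We show that it contains a neighbourhood of the identity. Applying this to the pairs $(T_gz,T_gz')$ with $g\in E$ shows that $E$ is open. Hence $E=G$, and (1) gives the claim.

Choose compact sets $N,N'\subset\{\hat\varphi\ne0\}$ with $K\subset\operatorname{int}N$ and $N\subset\operatorname{int}N'$. For $X$ in the Lie algebra of $G$, write $T_t$ and $M_t$ for the operator and the linear part of $\exp(tX)$. If $X$ is small enough, then $M_t^\top K\subseteq N\subseteq M_t^\top N'$ for $t\in[0,1]$. By (1),
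$$\|w\|_N\le C\|\varphi*T_tw\|\qquad(w\in\mathcal S,\ t\in[0,1]).\tag{4}$$
By invariance, we can choose $z_t\in\mathcal Z$ with $h*T_tz_t=h*T_tz'$ and $z_0=z$.

Fix $t$ and put $w=T_t(z'-z_t)$. The smooth function $\hat w$ vanishes on the open set $\Omega$, and so do all its derivatives. Since $|M_s^\top\xi-\xi|\le C|s|$ on $\Omega$, Taylor's formula gives $\|h*T_sw\|=O(|s|^{k+1})$ for every $k\ge1$.

The images $T_{t+s}z_{t+s}$ and $T_{t+s}z_t$ belong to $\mathcal Z$. Their measurements are $h*T_{t+s}z'$ and $h*T_{t+s}z_t$. These differ by $h*T_sw$, and both tend to $h*T_tz'\in\mathcal Y$ as $s\to0$. By (2) and (4), for each $k$ and all sufficiently small $s$ with $t+s\in[0,1]$,
$$\|z_{t+s}-z_t\|_N\le C_t\,\omega(|s|^k).\tag{5}$$
In particular, $F(t)=\|z_t-z\|_N$ is continuous.

Since $\theta(\omega)>0$, there are $\theta>0$ and $\delta_j\downarrow0$ with $\omega(\delta_j)\le\delta_j^\theta$. Take $k\ge2/\theta$ and $s_j=\delta_j^{1/k}$. For each $t<1$, (5) gives $F(t+s_j)\le F(t)+C_ts_j^2$ for large $j$. Consequently, for any $\epsilon>0$, the largest $t\in[0,1]$ with $F(t)\le\epsilon t$ is $t=1$. Thus $F(1)=0$.

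It follows that $\hat z=\hat z_1=\hat z'$ on $M_1^\top K$, so $\exp(X)\in E$. These elements cover a neighbourhood of the identity.

**Part 2.** If $h*\mathcal Z'=h*\mathcal Z$, each element of either set shares its measurement with an element of the other. Part 1 then gives identifiability when $\operatorname{supp}\hat\varphi\subseteq K_G$.

Otherwise, the invariant space $\mathcal W=\{w\in\mathcal S:\hat w=0\text{ on }K_G\}$ contains some $w$ with $\varphi*w\ne0$. The invariant set $\mathcal Z+\mathcal W$ has the same measurements as $\mathcal Z$. Take $z\in\mathcal Z$ and suppose that $\varphi*(z+w)=\varphi*\tilde z$ for some $\tilde z\in\mathcal Z$. Since $\hat\varphi\neq0$ on $K$, we get $h*\tilde z=h*z$. Then (2) gives $\varphi*\tilde z=\varphi*z$, a contradiction. Hence $\mathcal Z$ is not identifiable. ∎

#### Proof of Theorem 3

We first smooth the hidden function in a one-sided way that is almost Hölder invertible. We then place its two copies in the frequency plane, and add a channel that reveals the transformation.

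**Step 1: One-sided smoothing.** Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. Let $\delta_n>0$ satisfy $\delta_1\le1/2$ and $\delta_{n+1}\le\delta_n/2$. This sequence is chosen in Step 5.

A *code* is a measurable function $c:\mathbb R\to[-1,1]$ that vanishes outside $[0,1]$. Set $\|c\|_*=\sup_I|\int_Ic|$, where $I$ ranges over intervals. With independent standard exponential variables $E_k$, define
$$W_n=\sum_{k>n}\delta_kE_k,\qquad U^\pm c(\tau)=\mathbb E\,c(\tau\pm W_0).$$
We have $\mathbb EW_n\le2\delta_{n+1}$. Markov's inequality and independence then give $\mathbb P(W_0<\epsilon)>0$ for every $\epsilon>0$.

The characteristic function $\prod_{k>n}(1-i\delta_k\nu)^{-1}$ decays faster than every power, so each $W_n$ has a smooth density with bounded derivatives. Hence all derivatives of $U^\pm c$ are bounded uniformly over codes. Integration by parts on $[0,1]$ gives $|U^\pm c|\le C\|c\|_*$.

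The value $U^+c(\tau)$ depends only on $c$ on $(\tau,\infty)$ and is zero for $\tau\ge1$. Similarly, $U^-c(\tau)$ depends only on $c$ on $(-\infty,\tau)$ and is zero for $\tau\le0$.

**Lemma 1.** *Let $c$ be a code, $\tau_0\in\mathbb R$, $t\in(0,1)$ and $A\ge0$. Suppose, for both signs, that $|U^\pm c(\tau)|\le A$ whenever $\tau\in[0,1]$ and $\pm(\tau-\tau_0)\ge t$. Then, for all $n\ge1$,*
$$\|c\|_*\le8t+8\delta_{n+1}+C_nt^{-n}A,$$
*where $C_n$ depends only on $n$ and $\chi$.*

*Proof.* Split any interval at $\tau_0$. By symmetry, it suffices to prove half of the bound for $I=[\tau_1,\tau_2]\subseteq[0,1]$ with $\tau_1\ge\tau_0$. We may assume that $|I|>4t$. Let
$$\psi(\tau)=\chi\Big(\frac{\tau-\tau_1}{2t}\Big)\chi\Big(\frac{\tau_2-\tau}{2t}\Big),\qquad c_n(\tau)=\mathbb E\,c(\tau+W_n).$$
Then $\psi$ is supported in $[\tau_1+t,\tau_2-t]$ and $\int|\psi'|=2$, so
$$\Big|\int_Ic-\int\psi c\Big|\le4t,\qquad\Big|\int\psi\,(c-c_n)\Big|\le2\,\mathbb EW_n\le4\delta_{n+1}.$$
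From $c_{k-1}(\tau)=\mathbb E\,c_k(\tau+\delta_kE_k)$ we get $c_k=(1-\delta_k\partial)c_{k-1}$. Since $c_0=U^+c$,
$$\int\psi\,c_n=\int\Big[\prod_{k\le n}(1+\delta_k\partial)\psi\Big]\,U^+c .$$
As all $\delta_k\le1$, this is at most $\frac12C_nt^{-n}A$ in absolute value, with $C_n$ independent of the sequence. ∎

**Step 2: Placing the two copies.** Put $q(\xi)=R^{-4}(|\xi|^2-1)(R^2-|\xi|^2)$ in Setting A and $q(\xi)=1-|\xi|^2$ in Setting B. Then $\Omega=\{q>0\}$ and $q\le1$.

**Lemma 2.** *There are real numbers $\tau_g$, $g\in G$, and real even scalar Schwartz functions $a^\pm[c]$, linear in $c$, with the following properties.*

- *(a) The $a^\pm[c]$ are bounded in the Schwartz topology as $c$ ranges over codes, and $\|a^\pm[c]\|\le C\|c\|_*$.*
- *(b) On $K$, the spectrum of $T_ga^+[c]$ depends only on $c$ on $(\tau_g,\infty)$, and that of $T_ga^-[c]$ only on $c$ on $(-\infty,\tau_g)$.*
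- *(c) For each compact $\Gamma\subset G$ there is $\gamma\in(0,1)$ such that, if $g\in\Gamma$, $t\in(0,1)$, $\tau\in[0,1]$ and $\pm(\tau-\tau_g)\ge t$, then some $\xi$ with $q(\xi)\ge\gamma t$ satisfies $|\widehat{T_ga^\pm[c]}(\xi)|\ge\gamma|U^\pm c(\tau)|$.*
- *(d) For some $g$ with $\tau_g=1/2$, the spectrum of $T_ga^+[1_{[0,1/2]}]$ is nonzero at points arbitrarily close to $K$.*

*Proof in Setting A.* Let $\rho(\xi)=5\log|\xi|/\log R$, so that $K=\{0\le\rho\le5\}$. If $g$ has scale factor $s$, set $\tau_g=5\log s/\log R$. Then $\rho(M_g^\top\xi)=\rho(\xi)+\tau_g$.

The functions $V^+(\tau)=\chi(\tau+1)U^+c(\tau)$ and $V^-(\tau)=\chi(2-\tau)U^-c(\tau)$ are supported in $[-1/2,3/2]$ and equal $U^\pm c$ on $[0,1]$. Define
$$\widehat{a^+[c]}(\xi)=e^{-|\xi|^2-|\xi|^{-2}}\sum_{j\ge0}V^+(\rho(\xi)+3j),$$
$$\widehat{a^-[c]}(\xi)=e^{-|\xi|^2-|\xi|^{-2}}\sum_{j\ge0}V^-(\rho(\xi)-5-3j).$$
Each sum has at most one nonzero term. The weight absorbs the derivatives of $\rho$ at the origin and gives rapid decay, which proves (a).

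At $M_g^\top\xi$ with $\xi\in K$, all arguments of $V^+$ are at least $\tau_g$, and all arguments of $V^-$ are at most $\tau_g$. This proves (b).

For (c), choose $j\ge0$ with $r=|\tau-\tau_g|-3j\in[t,4]$. Take $\rho(\xi)=r$ for the plus sign and $\rho(\xi)=5-r$ for the minus sign. The sum at $M_g^\top\xi$ then equals $U^\pm c(\tau)$. Moreover $q(\xi)/t$, the weight and $\det M_g$ are bounded below for $g\in\Gamma$.

For (d), let $\rho(\xi)\uparrow0$ and note that $U^+1_{[0,1/2]}(\tau)=\mathbb P(W_0\le1/2-\tau)>0$ for $0\le\tau<1/2$.

*Proof in Setting B.* Let $Q_\tau(\xi)=e^\tau\xi_1^2-e^{-\tau}\xi_2^2$. For $\xi_1\ne0$, the equation $Q_\tau(\xi)=1$ has the unique solution
$$\tau^+(\xi)=\log\frac{1+\sqrt{1+4\xi_1^2\xi_2^2}}{2\xi_1^2}.$$
For $\xi_2\neq0$, the unique solution of $Q_\tau(\xi)=-1$ is $\tau^-(\xi)=-\tau^+(\xi_2,\xi_1)$. Define
$$\widehat{a^\pm[c]}(\xi)=e^{-|\xi|^2}\,U^\pm c(\tau^\pm(\xi)),$$
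with value zero where $\tau^\pm$ is undefined. The first spectrum vanishes for $|\xi_1|\le1/2$, where $\tau^+>1$. On $|\xi_1|\ge1/4$, the function $\tau^+$ is smooth with polynomially bounded derivatives. The second spectrum is treated in the same way, which proves (a).

Let $m_1,m_2$ be the lengths of the columns of $M_g$, and set $\tau_g=\log(m_2/m_1)$. The quadratic form $\xi\mapsto Q_\tau(M_g^\top\xi)$ has determinant $-1$ and trace $e^\tau m_1^2-e^{-\tau}m_2^2$. Its eigenvalues are therefore $e^\lambda$ and $-e^{-\lambda}$, where
$$\sinh\lambda=m_1m_2\sinh(\tau-\tau_g).$$
Since $m_1m_2\ge\det M_g=1$, the number $\lambda$ has the sign of $\tau-\tau_g$, and $|\lambda|\ge|\tau-\tau_g|$.

If this form takes the value $1$ on the unit disc, then $\lambda\ge0$, so $\tau\ge\tau_g$. If it takes the value $-1$ there, then $\tau\le\tau_g$. This proves (b).

For (c), let $\xi$ be an eigenvector for the eigenvalue $\pm e^{\pm\lambda}$, with $|\xi|^2=e^{\mp\lambda}$. Then $\tau^\pm(M_g^\top\xi)=\tau$ and $q(\xi)\ge1-e^{-t}\ge t/2$. The weight at $M_g^\top\xi$ is bounded below for $g\in\Gamma$.

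For (d), take $M_g=\operatorname{diag}(e^{-1/4},e^{1/4})$ and the same eigenvector for the plus sign, with $\tau\uparrow1/2$. Its length tends to $1$. ∎

**Step 3: Reading the transformation.** In Steps 3 and 4, $h$ is any Schwartz filter with $\{\hat h\ne0\}=\Omega$. Let $m(u)=u_1e^{-\pi|u|^2}$. We write $|g-g'|$ for the Euclidean distance between $(M_g,v_g)$ and $(M_{g'},v_{g'})$.

**Lemma 3.** *For each $g_0\in G$ there are a compact $\Gamma\subset G$ and a constant $C$ with the following property. If $h*T_gm$ and $h*T_{g'}m$ are close enough to $h*T_{g_0}m$, then $g,g'\in\Gamma$ and*
$$|g-g'|\le C\|h*(T_gm-T_{g'}m)\|.$$

*Proof.* Only the identity of $G$ fixes $m$. Indeed, if $m\circ g=m$, comparing zero sets gives $(gu)_1=bu_1$ for a constant $b$. Then $|gu|^2-|u|^2$ is constant, so $g$ is a rotation about the origin and $b=1$.

The spectra of $T_gm$ and of its derivatives in $g$ are entire, so they are determined by their values on $\Omega$. Hence the smooth map $g\mapsto h*T_gm$ is injective and never zero. Its differential is also injective, since a nonzero vector in the kernel would generate a one-parameter subgroup fixing $m$. The map is thus bi-Lipschitz near $g_0$.

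Finally, $h*T_gm$ tends weakly to zero as $g$ leaves the compact subsets of $G$. In Setting A, its norm tends to zero when the scale factor tends to $0$ or $\infty$. In Setting B, its norm tends to zero when $\|M_g\|\to\infty$, because $\{\xi\in K:|M_g^\top\xi|\le r\}$ has area $O(r/\|M_g\|)$. If $M_g$ converges and $|v_g|\to\infty$, the Riemann–Lebesgue lemma applies. Therefore $h*T_gm\to h*T_{g_0}m$ forces $g\to g_0$. ∎

**Step 4: The two sets.** Define
$$z^\pm_{g,c}=T_g\big(m,\ a^+[c],\ \pm a^-[c]\big),\qquad\mathcal Z_\pm=\{z^\pm_{g,c}:g\in G,\ c\text{ a code}\}.$$
Both sets are $G$-invariant.

*Equal measurements.* Let $c^g$ equal $c$ on $[\tau_g,\infty)$ and $-c$ on $(-\infty,\tau_g)$. The map $c\mapsto c^g$ is an involution on codes. By Lemma 2(b), $h*z^+_{g,c}=h*z^-_{g,c^g}$. Hence $h*\mathcal Z_+=h*\mathcal Z_-$.

*Continuous recovery.* Take $z=z^\pm_{g,c}$ and $z'=z^\pm_{g',c'}$ in the same set, with measurements in a small neighbourhood of a fixed measurement. Constants may depend on this neighbourhood. Put $\Delta=\|h*(z-z')\|$ and $\tilde c=(c-c')/2$, which is a code.

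Lemma 3 gives $g,g'\in\Gamma$ and $|g-g'|\le C\Delta$. By Lemma 2(a), $\|z^\pm_{g,c'}-z^\pm_{g',c'}\|\le C\Delta$. It follows that
$$\|h*T_ga^+[\tilde c]\|+\|h*T_ga^-[\tilde c]\|\le C\Delta,\qquad\|z-z'\|\le C(\Delta+\|\tilde c\|_*).$$
The spectra of $h*T_ga^\pm[\tilde c]$ are uniformly Lipschitz. A $\Lambda$-Lipschitz function $F$ on $\mathbb R^2$ satisfies $\|F\|_\infty^2\le C\Lambda\|F\|$, so these spectra are bounded by $C\Delta^{1/2}$.

Let $\mu(t)=\inf\{|\hat h(\xi)|:q(\xi)\ge t\}$, which is positive for $t>0$. By Lemma 2(c), Lemma 1 applies to $\tilde c$ with $\tau_0=\tau_g$ and $A=C\Delta^{1/2}/\mu(\gamma t)$. Thus
$$\|z-z'\|\le C\Big(\Delta+t+\delta_{n+1}+\frac{C_n\,\Delta^{1/2}}{t^n\,\mu(\gamma t)}\Big)\tag{6}$$
for all $t\in(0,1)$ and $n\ge1$, with $C$ independent of $t$ and $n$. Choose $t$ small and $n$ large, and then $\Delta$ small. This shows that $h*z\mapsto z$ is well defined and continuous.

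*Different target sets.* Take $g$ from Lemma 2(d) and $c=1_{[0,1]}$. Let $z^+=z^+_{g,c}$ and $z^-=z^-_{g,c^g}$. The second channel of $z^+-z^-$ is $2T_ga^+[1_{[0,1/2]}]$. Since $\hat\varphi\ne0$ near $K$, we have $\varphi*z^+\neq\varphi*z^-$.

Suppose that $z_k\in\mathcal Z_-$ and $\varphi*z_k\to\varphi*z^+$. Since $|\hat h|\le C|\hat\varphi|$, we get $h*z_k\to h*z^+=h*z^-$. Continuity of recovery gives $z_k\to z^-$, a contradiction.

**Step 5: Attaining the modulus.** On $(-\infty,2]$, the derivatives of orders $0,\dots,n$ of $t\mapsto t^n\chi(t/\delta)$ are bounded uniformly in $\delta\in(0,1]$. Choose $\alpha_n>0$ so that, after multiplication by $\alpha_n$, they are all at most $2^{-n}$ in absolute value.

Neither $\alpha_n$ nor $C_n$ depends on the sequence $(\delta_n)$. Since $\theta(\omega)=0$, we can choose this sequence so that
$$\omega(\delta)\ge\delta^{1/(8n)}\quad(0<\delta\le\delta_n),\qquad n^nC_n\alpha_n^{-1}\delta_n^{1/8}\le1 .$$
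Define
$$p(t)=\sum_{n\ge1}\alpha_nt^n\chi(t/\delta_{n+1}),\qquad\hat h=p\circ q .$$
The series converges with all its derivatives. Hence $h$ is a real radial Schwartz filter with $0\le\hat h\le1$ and $\{\hat h\neq0\}=\Omega$. Moreover, $\mu(t)\ge\alpha_nt^n$ for $\delta_{n+1}\le t\le1$.

For small $\Delta>0$, choose $n$ with $\delta_{n+1}<\Delta\le\delta_n$, and let $t=\Delta^{1/(8n)}$. After shrinking the neighbourhood, we have $n\ge1/\gamma$ and $\gamma t\ge\Delta$. Thus $\mu(\gamma t)\ge\alpha_nn^{-n}t^n$, and the last term of (6) is at most
$$n^nC_n\alpha_n^{-1}\Delta^{1/4}\le\Delta^{1/8}\le t .$$
The other three terms are also at most $t$. Therefore $\|z-z'\|\le Ct\le C\omega(\Delta)$. ∎

#### Proof of Theorem 4

Let $e(z)=f(h*z)-z$, so that $\|h*e(z)\|\le\varepsilon_{\rm MC}$ on $\mathcal Z$. Put $H=|\hat h|^{1/\beta}$ and $\eta=(2L)^{-1/\beta}$.

By compactness, $B$ is covered by finitely many sets $M_g^\top\{H>\eta_0\}$ for some $\eta_0>0$. Join each of these elements $g$ to the identity by a smooth path in $G$. Choose $B'$ to contain $K$ and all the sets $M_{g\tilde g^{-1}}^\top K$, where $\tilde g$ runs along the path to $g$.

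*One small step.* Call $k\in V$ *small* if $|\det M_k|\le4$ and $|H(M_k^\top\xi)-H(\xi)|\le\eta/2$ on $K$. For such $k$ and $z\in\mathcal Z$, let
$$D=e(T_kz)-T_ke(z)=f(h*T_kz)-T_kf(h*z).$$
Inserting $f(h*T_kf(h*z))$ gives
$$\|D\|_{B'}\le\varepsilon_{\rm EQ}+L\|h*T_ke(z)\|.\tag{7}$$
We split the last norm into two frequency regions.

Where $H>\eta$, we have $|\hat h(\xi)|\le2^\beta|\hat h(M_k^\top\xi)|$. By (1), this region contributes at most $2^{\beta+1}\varepsilon_{\rm MC}$.

Where $H\le\eta$, we have $|\hat h|\le1/(2L)$. Since $T_ke(z)=e(T_kz)-D$, this region contributes at most $\varepsilon_{\rm MC}+\|D\|_{B'}/(2L)$.

Absorbing the term in $D$ into the left side of (7), we obtain
$$\|D\|_{B'}\le C(\varepsilon_{\rm EQ}+L\varepsilon_{\rm MC}).\tag{8}$$

*Summing along a path.* Since $H$ is Lipschitz, each path can be subdivided into $g_0=\mathrm{id},\dots,g_n=g$, with $n\le CL^{1/\beta}$ and all $k_j=g_jg_{j-1}^{-1}$ small. We have
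$$e(T_gz)-T_ge(z)=\sum_{j=1}^nT_{gg_j^{-1}}\big[e(T_{g_j}z)-T_{k_j}e(T_{g_{j-1}}z)\big].$$
Each bracket satisfies (8). Convolving with $h$ and using the choice of $B'$ gives
$$\|h*T_ge(z)\|\le\varepsilon_{\rm MC}+Cn(\varepsilon_{\rm EQ}+L\varepsilon_{\rm MC}).$$
By (1), the left side is at least a constant times the norm of $e(z)$ on $M_g^\top\{H>\eta_0\}$. Summing over the finite cover of $B$ completes the proof. ∎

#### Proof of Theorem 5

We use one channel. Let $\ell=\log R$ and $I=[-\ell/2,\ell/2]$. Let $S_\tau$ be the scaling by $e^\tau$, which shifts spectra by $-\tau$ in the coordinate $\log|\xi|$.

Fix $x\in\mathcal S$ with $\|x\|=1$ and purely imaginary spectrum supported in $B$. For $0<t<\min(1,\ell/4)$, choose $b_1,b_2\in\mathcal S$ of norm $t$, with real spectra supported in the rings $\log|\xi|\in[-t,0]$ and $\log|\xi|\in[\ell,\ell+t]$ respectively. Put $b=b_1+b_2$ and $y_\tau=h*S_\tau(x+b)$. Then $y_0=0$.

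Let $\tau,\tau'\in I$ satisfy $|\tau-\tau'|\ge4t$ and $|\tau|\ge|\tau'|$. Then $|\tau|\ge|\tau-\tau'|/2\ge2t$. One of the two rings of $S_\tau b$ lies in the passband, at logarithmic distance at least $|\tau|/2$ from both edges. On this ring, $\hat h\ge|\tau|^\beta/C$ and the spectrum of $S_{\tau'}b$ vanishes. Taking real parts of the spectra gives
$$C\|y_\tau-y_{\tau'}\|\ge t|\tau|^\beta\ge\tfrac12t^\beta|\tau-\tau'|.$$
Hence, with $\Lambda=2Ct^{-\beta}$, all $\tau,\tau'\in I$ satisfy $|\tau-\tau'|\le4t+\Lambda\|y_\tau-y_{\tau'}\|$.

The function $\sigma_0(y)=\inf_{\tau\in I}(\tau+\Lambda\|y-y_\tau\|)$ is $\Lambda$-Lipschitz, and this inequality gives $\tau-4t\le\sigma_0(y_\tau)\le\tau$. Let $\sigma(y)$ be the projection of $\sigma_0(y)-\sigma_0(0)$ onto $I$. Then $\sigma(0)=0$ and $|\sigma(y_\tau)-\tau|\le4t$. Define
$$f(y)=S_{\sigma(y)}x+b .$$
Since $\tau\mapsto S_\tau x$ is Lipschitz on $I$, the map $f$ is $C't^{-\beta}$-Lipschitz for a constant $C'$. We have $f(0)=x+b$, so $\varepsilon_{\rm MC}=0$ and $\|f(0)\|_B\ge1$. For $\tau\in I$,
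$$\|f(y_\tau)-S_\tau f(0)\|\le\|S_{\sigma(y_\tau)}x-S_\tau x\|+\|b-S_\tau b\|\le Ct .$$
Taking $t=(C'/L)^{1/\beta}$ completes the proof. ∎

### B. Additional examples

**1) Ideal filters.** The proof of Theorem 2 uses only that $\hat h$ is bounded and that $\Omega$ is open and bounded, so it covers $\hat h=1_\Omega$. The filter of Step 5 satisfies $|\hat h|\le1_\Omega$ and has the same zero set. The sets of Theorem 3 therefore remain $\omega$-stable, with equal measurements, for the ideal filter. For this one filter, $\theta(\omega)>0$ is the exact threshold.

**2) One channel.** If translations are removed from $G$, the three channels can be merged into the complex image $T_g(m+a^+[c]\pm ia^-[c])$. Its odd real, even real and imaginary parts are orthogonal for the real inner product, and this decomposition is preserved by linear maps and real radial filters. The three listed properties of Theorem 3 therefore also hold with $d=1$ for these groups.

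**3) Finite-dimensional sets.** In Steps 2–4, replace the codes by the two signed unit point masses at $1/2$. Then, up to a common sign, $U^+c(\tau)=\kappa(1/2-\tau)$ and $U^-c(\tau)=\kappa(\tau-1/2)$, where $\kappa$ is the density of $W_0$. This density vanishes on $(-\infty,0]$ and is nonzero at points arbitrarily close to $0$.

Each set now consists of two orbits, of dimension 4 in Setting A and 5 in Setting B. The second channel is visible exactly when $\tau_g<1/2$, and the third exactly when $\tau_g>1/2$. The two sets thus have the same measurements, and by Lemma 3 recovery is locally Lipschitz off the hypersurface $\tau_g=1/2$. On that hypersurface, $\varphi$ retains part of both channels and reveals their relative sign, so the target sets differ. Hence Theorem 2 fails, even in finite dimension, if stability is required only off a hypersurface of measurements.
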